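# Privacy Guarantees for Strongly Convex Scalar SDEs: A Short Proof by Sign Flipping

Claude

*Autonomous unpublished manuscript*

***Abstract*—Meter data can be protected by releasing the state of a stochastic differential equation. Wang and Wu stated two Rényi differential privacy guarantees for one such release, assuming a scalar state, a Gaussian initial value and a strongly convex potential. We show that both are false as printed, and we give one short proof of corrected versions. The proof flips the signs of noise increments so that, up to a vanishing error, both neighboring outputs become the same function of one non-adaptive Gaussian mechanism. It needs no log-Sobolev inequality, Girsanov theorem or adaptive composition theorem. For high resolution data, we obtain the exact worst case privacy loss and the exact parameter range in which the printed bound holds. For low resolution data, we obtain a bound for every square integrable sensitivity budget, with exponential discounting of the past.**

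***Index Terms*—Rényi Differential Privacy, Stochastic Differential Equation, Gaussian Mechanism**

## Nomenclature

| Symbol | Meaning |
|---|---|
| LSI | log-Sobolev inequality |
| RDP | Rényi differential privacy |
| SDE | stochastic differential equation |
| $R_\alpha$ | Rényi divergence of order $\alpha$ |
| $V$, $\lambda$ | potential and its strong convexity parameter |
| $\lambda_0$ | inverse variance of the initial value |
| $\sigma$ | noise amplitude |
| $\kappa$ | the ratio $\lambda_0\sigma^2/(2\lambda)$ |
| $d$, $S(t)$ | initial and time varying sensitivities |
| $r(t)$, $u(t)$ | gap schedule and the push that enforces it |
| $T$ | release time |

## I. Introduction

Smart meter readings reveal when appliances are switched and how households live. Wang and Wu [1] proposed to hide this information by modeling the readings with an SDE whose potential is strongly convex. Their main results bound the privacy loss of one reading, for high resolution data [1, Theorem 1] and for low resolution data [1, Theorem 2].

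In this study, we look for the simplest proof of these results. They cannot be proved as printed, because a quadratic potential violates each of them (Section V). We therefore prove corrected statements, which need fewer assumptions, and then recover the printed formulas under explicit conditions.

The idea is as follows. To make two trajectories end at the same point, one pushes the second toward the first. The direction of the push depends on the trajectories, so existing proofs account for its cost with an adaptive tool. We instead fix the push in advance and let the data flip the sign of the noise. Flipping leaves the noise distribution unchanged, so the only cost is that of one fixed Gaussian shift.

### A. Related Works

Three lines of work are close to ours: 1) privacy analysis through functional inequalities, 2) steering one process toward another, and 3) reducing adaptive Gaussian mechanisms to non-adaptive ones.

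The proofs in [1] follow Chourasia *et al.* [2]. This route differentiates the Rényi divergence along the Fokker-Planck equation, proves an LSI for the law at every time, and solves a differential inequality in the time and the order $\alpha$. Exponentially discounted bounds such as our Theorem 2 are typical of it.

The shortest earlier proofs that we know use steering. Arnaudon *et al.* [3] combine a coupling with Girsanov's theorem to prove Harnack inequalities of the type introduced by F.-Y. Wang [4]. Altschuler and Chewi [5, Section 4.1 and Appendix A.4] give this argument for Rényi divergences. The deterministic start limit of our Theorem 1 is the known inequality [5, Eq. (1.5)]. Bertazzi *et al.* [6] also use Girsanov's theorem for privacy. In discrete time, steering appears as shifted divergences [7], shifted composition [5], and shifted interpolation [8], the last of which treats different drifts. We take from these works the idea of closing the gap on a deterministic schedule.

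Finally, Smith and Thakurta [9] simulate adaptive Gaussian queries by post-processing a single one. Koskela and Honkela [10, Appendix F.3.2] remove adaptivity with orthogonal transformations. Our sign flips are a one-dimensional relative of these devices. Reflected increments are also classical in coupling [11], although we reflect the noise of both copies together. We have not found this reduction used to prove the bounds below.

### B. Our Contributions

- *A Simpler Argument:* One lemma covers both data types for scalar, strongly convex dynamics. The Girsanov proof must construct a process with a feedback drift, justify a change of measure, and bound moments of a stochastic exponential. The discrete proofs need an adaptive composition rule and convergence of a numerical scheme. We replace these steps with the symmetry of Brownian increments and one deterministic inequality. The only facts about divergences that we use are the Gaussian mechanism, post-processing and lower semicontinuity.
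- *Guarantee for High Resolution Data:* We prove the exact worst case bound. The printed bound holds for all potentials of the form used in [1] if and only if $\kappa\ge1$.
- *Guarantee for Low Resolution Data:* We prove a bound for every square integrable budget. It implies the printed formula when $T\ge2$, the budget is pointwise, $\sigma^2=2/\beta$ and $\beta\lambda\le\lambda_0$, where $\beta$ is the SDE coefficient of [1].

Section II fixes the model and the tools. Sections III and IV treat high and low resolution data, Section V gives the counterexamples, and Section VI concludes. The proofs are in the Appendix.

## II. The Preliminaries

### A. Stochastic Differential Equation

Fix $T,\sigma,\lambda,\lambda_0>0$. Two neighboring datasets generate the scalar processes

$$
\begin{aligned}
dx_t&=-\big(\nabla V(x_t)+g(t)\big)dt+\sigma\,dW_t, & x_0&\sim\mathcal N(m,\lambda_0^{-1}),\\
dx'_t&=-\big(\nabla V(x'_t)+g'(t)\big)dt+\sigma\,dW_t, & x'_0&\sim\mathcal N(m',\lambda_0^{-1}),
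\end{aligned}\tag{1}
$$

where the Wiener process $W$ is independent of the initial values. Primes mark the neighbor and dots mark time derivatives. We write $P,P'$ for the laws of $x_T,x'_T$, and $\|\cdot\|$ for the norm of $L^2[0,T]$.

**Assumption 1.** *The potential $V:\mathbb R\to\mathbb R$ is continuously differentiable and $\lambda$-strongly convex. The functions $g,g'$ are deterministic and integrable. Moreover, $|m-m'|\le d$ and $|g(t)-g'(t)|\le S(t)$, with $\|S\|<\infty$.*

**Remark:** Eq. (1) can be solved path by path. For any continuous driver $w$ in place of $\sigma W$, put $\psi_t=w_t-\int_0^tg$. Then $y=x-\psi$ solves $\dot y=-\nabla V(y+\psi)$. Peano's theorem gives existence. Monotonicity of $\nabla V$ gives uniqueness and the bound $\frac{d}{dt}|y|\le|\nabla V(\psi)|$, which excludes blow-up. By uniqueness and the Arzelà-Ascoli theorem, the solution on $[0,t]$ is a continuous function of $x_0$ and of $w$ on $[0,t]$.

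In [1], the parameter $\lambda$ is called $\lambda^*$, and the potential is further required to have the form

$$V(x)=\frac{\lambda_0}{\beta}x^2+F(x),\qquad F\text{ bounded}.\tag{2}$$

Our upper bounds do not need (2). The SDE in [1] is printed with $\sigma^2=1/\beta$, whereas Eqs. (19) and (26) of its appendix are the inequalities of [2] for $\sigma^2=2/\beta$. We keep $\sigma$ free to cover both readings, and we set

$$\kappa=\frac{\lambda_0\sigma^2}{2\lambda}.$$

### B. Privacy Preserving Mechanism

**Definition 1.** *(RDP [12], [13]) For $\alpha\in(0,\infty)$, $\alpha\ne1$, and laws with densities $p,p'$, let*

$$R_\alpha(P\|P')=\frac1{\alpha-1}\ln\int p^\alpha (p')^{1-\alpha},$$

*and let $R_1$ be the Kullback-Leibler divergence. The reading $x_T$ is $(\alpha,\epsilon)$ RDP if $R_\alpha(P\|P')\le\epsilon$ for all neighbors.*

As in the two theorems of [1], only the reading at time $T$ is released.

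**Proposition 1.** *The following standard facts hold for all $\alpha\in(0,\infty)$.*

*(a) (Post-processing [12, Theorem 9]) Applying the same map, possibly randomized, to two laws does not increase $R_\alpha$.*

*(b) (Lower semicontinuity [12, Theorem 19]) If $P_n\to P$ and $P'_n\to P'$ weakly on $\mathbb R$, then $R_\alpha(P\|P')\le\liminf_n R_\alpha(P_n\|P'_n)$.*

*(c) (Gaussian mechanism [14]) Let $Z\sim\mathcal N(0,\lambda_0^{-1})$ be independent of $W$. Fix a number $a$ and a deterministic $u\in L^2[0,T]$, and let $U_t=\int_0^tu$. Let $G$ and $G'$ be the laws of $(Z,\sigma W)$ and $(Z-a,\sigma W-U)$. Then*

$$R_\alpha(G\|G')\le\frac\alpha2\left(\lambda_0a^2+\frac{\|u\|^2}{\sigma^2}\right).$$

**Remark:** Part (c) is the ordinary Gaussian mechanism in two coordinates. For $u\ne0$, the standard normal variable $N=\int_0^Tu\,dW/\|u\|$ is uncorrelated with, hence independent of, the Gaussian process $W-NU/\|u\|$. Passing from $G$ to $G'$ only shifts $Z$ by $a$ and $N$ by $\|u\|/\sigma$.

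## III. Guarantee for High Resolution Data

### A. Sign Flipping

We describe a strategy by the gap $r(t)$ that it allows between the two trajectories. The initial noise pays for reducing the gap from $d$ to $r(0)$. Afterward, the gap may grow at rate $S$, convexity shrinks it at rate $\lambda r$, and a push $u$ does the rest.

**Lemma 1.** *Under Assumption 1, let $r:[0,T]\to[0,\infty)$ be absolutely continuous with $r(0)\le d$ and $r(T)=0$. Suppose that $u=S-\lambda r-\dot r$ is square integrable. Then, for all $\alpha\in(0,\infty)$,*

$$R_\alpha(P\|P')\le\frac\alpha2\left(\lambda_0\big(d-r(0)\big)^2+\frac{\|u\|^2}{\sigma^2}\right).\tag{3}$$

Each theorem below follows from one choice of $r$.

### B. Privacy Guarantee

For high resolution data, the neighbors differ only in the initial shock. That is, $S=0$ and $d=\Delta>0$.

**Theorem 1.** *Under Assumption 1 with $S=0$ and $d=\Delta$, the reading $x_T$ is $(\alpha,\epsilon_H)$ RDP for all $\alpha\in(0,\infty)$, where*

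$$\epsilon_H=\frac{\alpha\lambda_0\Delta^2}{2\left(1+\kappa(e^{2\lambda T}-1)\right)}\le\max\{1,\kappa^{-1}\}\,\frac{\alpha\lambda_0\Delta^2}{2}e^{-2\lambda T}.\tag{4}$$

*The value $\epsilon_H$ is attained when $V(x)=\lambda x^2/2$ and $|m-m'|=\Delta$.*

The claim of [1, Theorem 1] is the bound

$$\frac{\alpha\lambda_0\Delta^2}{2}e^{-2\lambda T}\tag{5}$$

for potentials of the form (2) with $\beta\lambda\ge\lambda_0$. Comparing growth at infinity shows that (2) forces $\lambda\le2\lambda_0/\beta$. In this range, the form (2) does not improve the worst case.

**Proposition 2.** *Let $\lambda\le2\lambda_0/\beta$. In the setting of Theorem 1, the supremum of $R_\alpha(P\|P')$ over neighbors and over $\lambda$-strongly convex potentials of the form (2), with any bounded $F$, equals $\epsilon_H$. Hence (5) holds for this whole class if and only if $\kappa\ge1$.*

**Remark:** For $\sigma^2=2/\beta$, the condition $\kappa\ge1$ reads $\beta\lambda\le\lambda_0$. This reverses the inequality printed in [1, Theorem 1] and agrees with the one in [1, Theorem 2]. For $\sigma^2=1/\beta$, it reads $2\beta\lambda\le\lambda_0$. Under the hypotheses exactly as printed we have $\kappa\ge1/4$, so (5) holds after multiplication by 4.

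## IV. Guarantee for Low Resolution Data

### A. Privacy Guarantee

For low resolution data, the consumption patterns $g$ and $g'$ also differ.

**Theorem 2.** *Under Assumption 1, the reading $x_T$ is $(\alpha,\epsilon_L)$ RDP for all $\alpha\in(0,\infty)$, where*

$$\epsilon_L=\frac{\alpha\lambda_0d^2}{2\left(1+\kappa(e^{\lambda T}-1)\right)}+\frac{\alpha}{\sigma^2}\int_0^Te^{-\lambda(T-t)}S(t)^2\,dt.\tag{6}$$

**Remark:** The first term is the exposure of the initial information, and the second is that of the pattern information. The coefficient of the second term cannot be lowered. For $V(x)=\lambda x^2/2$ and a constant difference $g-g'=S$, both (6) and the exact divergence (8) below tend to $\alpha S^2/(\lambda\sigma^2)$ as $T\to\infty$.

### B. Recovering the Printed Formula

The setting of [1, Theorem 2] has $\beta\lambda\le\lambda_0$, $\phi\in[0,1]$, $d=(1-\phi)\Delta$ and $S=\phi S_g$ with $\|S_g\|\le\phi\Delta$. In particular, $\|S\|\le\phi\Delta$. Reading its symbol $\delta$ as the sensitivity $\Delta$, the claimed bound is

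$$\frac{\alpha(1-\phi)^2\Delta^2\lambda_0}{2}\eta_I+\frac{\alpha\beta\phi^2\Delta^2}{\lambda}(1-\eta_P),\tag{7}$$

where

$$\eta_I=e^{-\lambda T},\qquad \eta_P=e^{-\lambda(T-1)/2}-e^{\lambda(1-2T)/2}+e^{-\lambda T}.$$

**Corollary 1.** *Under Assumption 1, let $\sigma^2=2/\beta$, $\beta\lambda\le\lambda_0$ and $d=(1-\phi)\Delta$.*

*(a) If $\|S\|\le\phi\Delta$, then*

$$\epsilon_L\le\frac{\alpha(1-\phi)^2\Delta^2\lambda_0}{2}\eta_I+\frac{\alpha\beta\phi^2\Delta^2}{2}.$$

*Thus (7) holds whenever $1-\eta_P\ge\lambda/2$. If instead $\sigma^2=1/\beta$, then $\epsilon_L$ is at most twice the displayed bound.*

*(b) If $S(t)\le\phi\Delta$ for all $t$, then (7) holds for every $T\ge2$.*

## V. Numerical Studies

We test the printed bounds on $V(x)=\ell x^2/2$. The reading is then Gaussian, and

$$R_\alpha(P\|P')=\frac\alpha2\cdot\frac{\left((m-m')e^{-\ell T}-\int_0^Te^{-\ell(T-t)}(g-g')\,dt\right)^2}{e^{-2\ell T}/\lambda_0+\sigma^2(1-e^{-2\ell T})/(2\ell)}.\tag{8}$$

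We take $\ell=2\lambda_0/\beta$, which is (2) with $F=0$. The counterexamples apply to both $\sigma^2=1/\beta$ and $\sigma^2=2/\beta$.

### A. Evaluation for High Resolution Data

Let $\lambda=\ell$ and $|m-m'|=\Delta$. All hypotheses of [1, Theorem 1] hold, and $\kappa$ is $1/4$ or $1/2$. The exact loss is $\epsilon_H$, which exceeds (5) for every $T>0$. For $\alpha=2$ and $\Delta=\lambda_0=\beta=\sigma=1$, the values are as follows.

| $T$ | 0.25 | 0.5 | 1 |
|---|---|---|---|
| Exact loss and Theorem 1: $4/(3+e^{4T})$ | 0.700 | 0.385 | 0.069 |
| Printed bound (5): $e^{-4T}$ | 0.368 | 0.135 | 0.018 |

### B. Evaluation for Low Resolution Data

Let $\phi=1$, $m=m'$ and $\lambda=\lambda_0/\beta$, so that $\ell=2\lambda$. For $\lambda=4\ln2$ and $T=1/2$, we find $1-\eta_P=-1/4$. The bound (7) is then negative, which is impossible for a divergence.

The failure is not limited to short times. Let $\lambda>4$ and

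$$g(t)-g'(t)=S_g(t)=2\sqrt\lambda\,\Delta\,e^{-2\lambda(T-t)}\quad\text{on }[0,T],$$

with $S_g=0$ afterward. Both the $L^2$ norm and the $L^1$ norm of $S_g$ are at most $\Delta$, so both forms of the budget mentioned in [1] are met. As $T\to\infty$, (8) tends to $\alpha\Delta^2/(2\sigma^2)\ge\alpha\beta\Delta^2/4$. The bound (7) tends to the smaller value $\alpha\beta\Delta^2/\lambda$.

## VI. Conclusion

We proved corrected forms of both guarantees of [1] by reducing them to one fixed Gaussian shift. The high resolution bound is exact. The low resolution bound has the best coefficient for its pattern term, but we do not claim that it is exact for each budget. Our argument uses the fact that a scalar gap has only two directions. For vector data, the sign flips would have to become rotations, and we have not pursued this.

## Appendix

### A. Proof for Lemma 1

Put $a=(1-r(0)/d)(m-m')$, with $a=0$ if $d=0$. Then

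$$|a|\le d-r(0),\qquad |m-m'-a|\le r(0).$$

Let $G,G'$ be the laws in Proposition 1(c) for this $a$ and $u$. By that proposition, $R_\alpha(G\|G')$ is at most the right side of (3).

Fix $n$ and let $t_j=jT/n$. From a number $z$ and a continuous path $w$, we build two trajectories starting at

$$X_0=m+z,\qquad Y_0=m'+z+a.$$

For $j=0,\dots,n-1$, set $\xi_j=1$ if $X_{t_j}\ge Y_{t_j}$, and $\xi_j=-1$ otherwise. On $[t_j,t_{j+1}]$, solve

$$
\begin{aligned}
dX_t&=-\big(\nabla V(X_t)+g(t)\big)dt+\xi_j\,dw_t,\\
dY_t&=-\big(\nabla V(Y_t)+g'(t)\big)dt+\xi_j\,\big(dw_t+u(t)\,dt\big).
\end{aligned}
$$

Both trajectories are deterministic, measurable functions of $(z,w)$.

*Step 1: $X_T\sim P$ under $G$, and $Y_T\sim P'$ under $G'$.* Under $G$, we have $X_0=m+Z$ and $dw=\sigma\,dW$. The sign $\xi_j$ is determined by $Z$ and by $W$ up to time $t_j$. The next piece $(W_t-W_{t_j})_{t_j\le t\le t_{j+1}}$ is independent of these and has a symmetric law. Given the past, the flipped piece is therefore again a Wiener path. Hence the flipped pieces join into a Wiener process independent of $Z$, and $X_T\sim P$.

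Under $G'$, we have $Y_0=m'+Z$ and $dw+u\,dt=\sigma\,dW$. The same argument gives $Y_T\sim P'$.

*Step 2: $|X_T-Y_T|\le2\|u\|\sqrt{T/n}$ for every input.* The path $w$ cancels in $h=X-Y$. Thus $h$ is absolutely continuous, and almost everywhere on $[t_j,t_{j+1}]$,

$$\dot h=-\big(\nabla V(X)-\nabla V(Y)\big)-(g-g')-\xi_ju.$$

Since $|h_0|\le r(0)$, there is a last time $\tau\in[0,T]$ at which $|h_\tau|\le r(\tau)$. If $\tau=T$, then $h_T=0$. Otherwise $|h|>r\ge0$ on $(\tau,T]$, so $h$ has a constant sign $\xi$ there. Strong convexity gives, almost everywhere on this interval,

$$\frac{d}{dt}\big(|h|-r\big)\le-\lambda|h|+S-\xi\xi_ju-\dot r\le(1-\xi\xi_j)\,u.\tag{9}$$

Whenever $t_j>\tau$, we have $\xi_j=\xi$. The right side of (9) therefore vanishes after time $\tau+T/n$. Integrating from $\tau$ to $T$, and using $r(T)=0$ and the Cauchy-Schwarz inequality, we obtain

$$|h_T|\le2\int_\tau^{\min\{\tau+T/n,\,T\}}|u|\,dt\le2\|u\|\sqrt{T/n}.$$

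*Step 3: Post-processing.* Let $P'_n$ be the law of $X_T$ under $G'$. The map $(z,w)\mapsto X_T$ sends $G$ to $P$ and $G'$ to $P'_n$. By Proposition 1(a),

$$R_\alpha(P\|P'_n)\le R_\alpha(G\|G').$$

Steps 1 and 2 show that $P'_n\to P'$ weakly. Proposition 1(b) now gives (3). ∎

### B. Proof for Theorem 1

For any $K>0$, the number $r_0=dK/(1+K)$ lies in $[0,d]$ and satisfies

$$(d-r_0)^2+\frac{r_0^2}{K}=\frac{d^2}{1+K}.\tag{10}$$

Take $K=\kappa(e^{2\lambda T}-1)$ and

$$r(t)=r_0\,\frac{\sinh\lambda(T-t)}{\sinh\lambda T}.$$

Then $u(t)=\lambda r_0e^{-\lambda(T-t)}/\sinh\lambda T$, so

$$\frac{\|u\|^2}{\sigma^2}=\frac{2\lambda r_0^2}{\sigma^2(e^{2\lambda T}-1)}=\frac{\lambda_0r_0^2}{K}.$$

Lemma 1 and (10) give the bound $\epsilon_H$. The inequality in (4) follows from

$$1+\kappa(E-1)\ge\min\{1,\kappa\}\,E\qquad\text{for }E\ge1.\tag{11}$$

Attainment follows from (8) with $\ell=\lambda$. ∎

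### C. Proof for Proposition 2

Theorem 1 gives the upper bound. For the lower bound, let $|m-m'|=\Delta$ and $L>0$. Define $\nabla V_L(x)$ to be $\lambda x$ for $|x|\le L$, to be $2\lambda_0x/\beta$ for $|x|\ge L+1$, and to be affine on the two remaining intervals. All slopes are at least $\lambda$, so $V_L$ is $\lambda$-strongly convex. The function $V_L(x)-\lambda_0x^2/\beta$ is constant on each of the two outer half-lines, so $V_L$ has the form (2).

The solution for $V_L$ coincides with the solution for $\lambda x^2/2$ whenever the latter stays in $[-L,L]$ up to time $T$. This event has probability tending to 1 as $L\to\infty$. Both output laws therefore converge weakly to those of the quadratic potential. By Proposition 1(b) and the attainment in Theorem 1, the supremum is at least $\epsilon_H$.

Finally, $\epsilon_H$ is at most (5) exactly when $(\kappa-1)(e^{2\lambda T}-1)\ge0$. ∎

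### D. Proof for Theorem 2

Take $K=\kappa(e^{\lambda T}-1)$ and $r_0$ as in (10). On $[0,T)$, put

$$q(t)=e^{-\lambda(T-t)},\qquad c(t)=\frac{2\lambda q(t)}{1-q(t)}.$$

Let $r$ solve the linear equation $\dot r=S-(\lambda+c)r$ with $r(0)=r_0$. Then $r\ge0$ and $u=cr$. Since $\dot c=c^2/(2q)$ and $2\lambda/c=1/q-1$,

$$\frac{d}{dt}(cr^2)+u^2=2uS-\frac{u^2}{2q}\le2qS^2.$$

Integrating gives, for every $t<T$,

$$c(t)r(t)^2+\int_0^tu^2\le c(0)r_0^2+2\int_0^TqS^2.$$

Hence $u$ is square integrable. Since $c(t)\to\infty$ as $t\to T$, we also have $r(t)\to0$. The derivative $\dot r=S-\lambda r-u$ is integrable, so $r$ is absolutely continuous on $[0,T]$ and Lemma 1 applies. As $c(0)/\sigma^2=\lambda_0/K$, it yields

$$R_\alpha(P\|P')\le\frac{\alpha\lambda_0}{2}\left((d-r_0)^2+\frac{r_0^2}{K}\right)+\frac{\alpha}{\sigma^2}\int_0^TqS^2.$$

By (10), this is (6). ∎

### E. Proof for Corollary 1

For $\sigma^2=2/\beta$, we have $\kappa\ge1$. By (11), the first term of (6) is at most the first term of (7).

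(a) The second term of (6) is at most $\alpha\|S\|^2/\sigma^2$, which gives the displayed bound. For $\sigma^2=1/\beta$, we have $\kappa\ge1/2$, and each of the two estimates doubles.

(b) Put $p=e^{-\lambda T/2}$ and $k=e^{\lambda/2}$. Then $1-\eta_P=(1-p)(1+p-kp)$, while the second term of (6) is at most

$$\frac{\alpha\beta\phi^2\Delta^2}{\lambda}\,(1-p)\,\frac{1+p}{2}.$$

It suffices to show that $kp\le(1+p)/2$. For $T\ge2$, we have $kp\le\sqrt p\le(1+p)/2$. ∎
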